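# On the Complexity of the Independencies Implied by the Structure of a Probabilistic Logic Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rückschloß and Weitkämper derive conditional independencies of a lifted ProbLog program from d-separation in its ground graph. They show that this oracle is complete for positive programs with singly connected ground graphs, and they ask for larger fragments. The classical genericity theorem for Bayesian networks gives no answer, since all groundings of a clause share one probability.

We show that this sharing rules out every efficient complete oracle, unless the polynomial hierarchy collapses. We give a program structure with two random clauses, no negated causes and strictly positive distributions, for which it is $\mathsf{C_=P}$-complete to decide whether an independence holds on a given database under all choices of probabilities. On a database with 63 elements, this structure is unfaithful for every choice of probabilities. Moreover, the structures for which d-separation is complete cannot be recursively enumerated. In contrast, for positive programs in which every atom has a spontaneous cause, d-separation becomes complete once the groundings have separate probabilities, and adjacency-faithfulness holds generically even when they do not.

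## 1 Introduction

Probabilistic logic programming attaches probabilities to the clauses of a logic program. Under the distribution semantics [15], which underlies ProbLog [6], every grounding of a clause is switched on independently with the probability of that clause. A few numbers therefore determine a distribution for each database, however large.

It is natural to ask which conditional independencies follow from the clauses and the database alone. Rückschloß and Weitkämper [14] approach this question with d-separation, which is fast and never reports a false independence. They expect it to be complete for most program structures and parameters, and they propose the search for larger complete fragments. The following example illustrates the problem.

**Example 1.** Consider a machine whose components may fail. Every contact of a component $X$ with a component $W$ may wear $X$ out. Further, $X$ may fail when all members of one of its supply groups have failed. A group has at most five members, and smaller groups are listed with repetitions. Leaving the two probabilities open, we obtain

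$$\_ :: fails(X)\leftarrow contact(X,W). \tag{RC1}$$
$$\_ :: fails(X)\leftarrow fails(Y_1),\dots,fails(Y_5),\ supply(X,Y_1,\dots,Y_5). \tag{RC2}$$

We require that every component has a contact and that no component supplies itself, even indirectly. Given a machine, we want to decide whether two failures are independent once some other components have been inspected, whatever the two probabilities are.

None of the usual obstacles to completeness is visible here. No variable is a function of the others, every cause makes its effect more likely, and the probabilities cannot be tuned, since the independence has to hold for all of them.

Nevertheless, we construct a machine in which two paths cancel identically in both probabilities. We then use this cancellation to compare counts, and find that the question of Example 1 is as hard as exact counting. So for lifted programs, d-separation is incomplete and has no efficient complete replacement unless the polynomial hierarchy collapses. This also concerns causal structure discovery for such programs, where faithfulness is a standing assumption [19]. We show that a weaker assumption, which suffices for conservative discovery, does hold generically.

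## 2 On the Independencies Implied by a Causal Structure

All our random variables are Boolean. An **independence statement** $A\perp B\mid\mathbf Z$ consists of two distinct variables and a set $\mathbf Z$ of **observations** that contains neither of them. For a value $z$ of $\mathbf Z$, write $P_{ab}:=\Pr(A=a,B=b,\mathbf Z=z)$ and

$$D_z(A,B):=P_{11}P_{00}-P_{10}P_{01}.$$

The statement **holds** if $D_z(A,B)=0$ for every $z$. We write $\mathbf 1$ for the value that makes all observations true.

**Definition 1 (d-Separation and Faithfulness).** Let $G$ be a directed acyclic graph on the variables, and count every node among its own ancestors. A path between $A$ and $B$ is **d-connecting** given $\mathbf Z$ if its colliders are ancestors of $\mathbf Z$ and its other nodes lie outside $\mathbf Z$. If there is no such path, $\mathbf Z$ **d-separates** $A$ and $B$. A Bayesian network on $G$ is **faithful** if every statement that holds in it is a d-separation.

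**Theorem 1 (Geiger, Verma and Pearl [9]; Meek [11]).** *Every d-separation in $G$ holds in every Bayesian network on $G$, and d-separation is decidable in linear time. Lebesgue almost all Boolean Bayesian networks on $G$ are faithful.* $\square$

The last assertion lets all conditional probabilities vary separately. Boeken, Forré and Mooij [2] extend it to regular conditional exponential families, provided the family has a faithful member. Aghamov et al. [1] point out the difficulty that shared parameters cause in dynamic Bayesian networks. The family we construct has no faithful member at all.

To measure complexity we use the class $\mathsf{C_=P}$ of exact counting [18]. It consists of the languages $\{x: f(x)=g(x)\}$ with $f,g\in\#\mathsf P$ [7], and it contains $\mathsf{coNP}$. Hardness refers to polynomial-time many-one reductions. Numerical inference in acyclic programs is known to be hard for counting classes [5]. Our question contains no numbers, and by Theorem 1 its analogue for Bayesian networks takes linear time.

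## 3 A Formalism for Implied Independencies

We recall the setting of [14]. Predicates are either **logical** or **random**. A **random clause** has the form

$$\_::R\leftarrow R_1,\dots,R_m,L_1,\dots,L_n.$$

Its **effect** $R$ is a random atom, its **causes** $R_i$ are random literals, and its **condition** consists of the logical literals $L_i$.

**Definition 2 (Program Structure).** A **program structure** $\mathbf P$ consists of finitely many random clauses, a stratified Datalog program defining some of the logical predicates, and finitely many integrity constraints. An **external database** $\mathcal E$ is a finite structure for the remaining logical predicates that satisfies the constraints. A **choice of parameters** assigns a probability in $(0,1)$ to each random clause.

Each assignment to the variables of a random clause that satisfies its condition yields a **ground clause** with its own Boolean **error term**. The error terms are independent, and each is true with the probability of its random clause. A ground random atom, or **ground variable**, is true if and only if it is the effect of a ground clause whose causes and error term are all true.

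The **ground graph** has an edge from each variable occurring in the causes of a ground clause to its effect. As in [14], we only consider structures whose ground graphs are acyclic. The distribution is then a Bayesian network on the ground graph.

**Definition 3 (Fragments).** A ground clause without causes is a **leak**. A program structure is

1. **positive** if no cause is negated,
2. **leaky** if on every external database each ground variable is the effect of a leak,
3. **non-recursive** if its random predicates can be ordered so that causes strictly precede effects.

In a leaky structure, every truth assignment to the ground variables has positive probability.

**Example 2.** Let $\mathbf H$ consist of (RC1), (RC2) and the following clauses and constraints:

$$
\begin{aligned}
&worn(X)\leftarrow contact(X,W). && \bot\leftarrow\neg worn(X).\\
&feeds(Y_i,X)\leftarrow supply(X,Y_1,\dots,Y_5).\quad(1\le i\le5) && \bot\leftarrow feeds(X,X).\\
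&feeds(X,Z)\leftarrow feeds(X,Y),feeds(Y,Z).
\end{aligned}
$$

This structure formalizes Example 1. It is positive and leaky.

**Definition 4 (Implied Independence).** The structure $\mathbf P$ **implies** a statement on $\mathcal E$ if the statement holds for every choice of parameters. The problem $\mathrm{Imp}(\mathbf P)$ is to decide this, given $\mathcal E$ and the statement. We call d-separation **complete** for $\mathbf P$ if, on every external database, each implied statement is a d-separation.

Each $D_z(A,B)$ is a polynomial in the parameters, and there are countably many databases up to isomorphism. Hence d-separation is complete for $\mathbf P$ exactly if almost all choices of parameters are faithful on all databases.

## 4 A Lower Bound for Complete Independence Oracles

Write $\lambda$ and $p$ for the probabilities of (RC1) and (RC2), and set $r:=1-\lambda$ and $q:=1-p$.

We describe databases for $\mathbf H$ by **nets**. A net is a finite set of atoms, each declared **light** or **heavy**, together with an acyclic set of rules whose bodies contain between one and five atoms. A net with at least three atoms yields an external database on its set of atoms. Light atoms receive one contact, heavy atoms receive three, and each rule becomes one $supply$ tuple. We identify an atom $V$ with $fails(V)$.

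Given its parents, an atom with exactly $k$ true bodies is then false with probability $rq^k$ if it is light, and $r^3q^k$ if it is heavy.

Our construction uses the following blocks. Every occurrence of a sans-serif letter in a body stands for the top atom or atoms of a **new copy** of that block. Separate copies share only the atoms $T$ and $B$.

| Block | Top | Bodies of the top atom |
|---|---|---|
| $\mathsf O$ | a light atom | none |
| $\mathsf O'$ | a heavy atom | $\{T\}$ |
| $\mathsf S$ | the pair $\mathsf O,\mathsf O'$ | |
| $\mathsf U$ | a light atom | $\{\mathsf S,\mathsf O\}$ |
| $\mathsf V$ | a heavy atom | $\{\mathsf S\}$ |
| $\mathsf W$ | a heavy atom | $\{\mathsf S\}$, $\{\mathsf V\}$ |
| $\mathsf Y$ | a heavy atom | $\{T\}$, $\{\mathsf S\}$, $\{B,\mathsf U,\mathsf W,\mathsf S^\circ\}$ |

The block $\mathsf S^\circ$ is a copy of $\mathsf S$ together with a further heavy atom, its **sensor**, whose only body is that same pair. The top of $\mathsf S^\circ$ is the pair, without the sensor.

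**Program 1 (Comparator).** Take two disjoint nets with distinguished atoms $X$ and $X'$. Add light atoms $T,A,B$ without bodies, and further light atoms with the rules below. Here $M:=M_4$, and $Z_3,Z_4$ are the sensors in the two copies of $\mathsf Y$.

$$
\begin{aligned}
&M_1\leftarrow\mathsf S. && M_{i+1}\leftarrow \mathsf S,M_i.\quad(1\le i\le 3)\\
&C\leftarrow B,M,\mathsf S,\mathsf U. && Z_1\leftarrow \mathsf S,C.\\
&N\leftarrow\mathsf Y. && N\leftarrow X'.\\
&Z_2\leftarrow\mathsf Y. && Z_2\leftarrow X.\qquad\quad Z_2\leftarrow A,M,N.\\
&A'\leftarrow A,T,Z_1,Z_2. && A^*\leftarrow A',Z_3,Z_4.
\end{aligned}
$$

The observations are $\mathbf Z:=\{T,Z_1,Z_2,Z_3,Z_4\}$.

The path $A^*\leftarrow A'\leftarrow A\to Z_2\leftarrow M\to C\leftarrow B$ is d-connecting given $\mathbf Z$. The last two rules cut $A^*$ off whenever an observation is false, which is a context-specific independence in the sense of Boutilier et al. [3]. The essential phenomenon occurs when all observations are true.

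**Example 3.** Let $\lambda=p=\tfrac12$, and suppose that $T$, $Z_1$ and the sensors are true. Changing $B$ from false to true raises the probability of $M$ from about $0.56645$ to $0.56980$. This makes $A$ a better explanation for $Z_2$. The same change lowers the probability that the rule $Z_2\leftarrow\mathsf Y$ does not fire from about $0.52393$ to $0.52085$. This makes $A$ less needed as an explanation. In both cases the product of the two numbers is about $0.29678$.

This balance is exact for all parameters. The proofs of this and all further results are in the appendix.

**Proposition 1 (Cancellation).** *In Program 1, for every choice of parameters, $A^*\perp B\mid\mathbf Z$ holds if and only if $\Pr(X)=\Pr(X')$.*

**Theorem 2 (Incompleteness).** *There are two external databases for $\mathbf H$ with 63 elements and the same ground graph, and a statement that is not a d-separation, with the following property. On the first database the statement holds for every choice of parameters, and on the second it holds for none.*

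So no criterion that only inspects the ground graph is both correct and complete. Our main result shows that inspecting the whole ground program does not lead to an efficient criterion either.

**Theorem 3 (Complexity).** *The problem $\mathrm{Imp}(\mathbf P)$ lies in $\mathsf{C_=P}$ for every program structure $\mathbf P$. The problem $\mathrm{Imp}(\mathbf H)$ is $\mathsf{C_=P}$-complete. Hardness persists for statements with five observations that hold either for all choices of parameters or for none.*

By the last assertion, the problem also remains hard if we fix any values for the two probabilities.

**Corollary 1.** *Unless the polynomial hierarchy collapses, $\mathrm{Imp}(\mathbf H)$ lies outside it. In that case, $\mathbf H$ has no correct and complete independence oracle running in polynomial time. It also has no correct and complete calculus with efficiently checkable derivations of polynomial length.*

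Further, no effective list of fragments can cover all structures for which d-separation is complete.

**Corollary 2.** *The positive, leaky program structures for which d-separation is complete do not form a recursively enumerable set.*

Like the benchmark program of [14], the structure $\mathbf H$ uses its random predicate recursively along an acyclic database. With negated causes, recursion is not needed.

**Theorem 4.** *There is a leaky, non-recursive program structure $\mathbf P$ for which $\mathrm{Imp}(\mathbf P)$ is $\mathsf{C_=P}$-complete, already with two observations.*

## 5 Completeness Results for Positive, Leaky Structures

The next result locates the source of the hardness. It places no restriction on the shape of the ground graph.

**Theorem 5.** *Let $\mathbf P$ be positive and leaky.*

1. *Fix an external database and give every ground clause a separate probability. Then almost all such choices are faithful.*
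2. *For every external database and every choice of parameters, a statement without observations holds only if it is a d-separation.*
3. *For almost every choice of parameters, on all external databases, adjacent ground variables are dependent given any set of other ground variables.*

By the first part, the question of Theorem 3 takes linear time in the ground graph if probabilities are not shared. The jump to $\mathsf{C_=P}$ is thus caused by sharing alone. The second part shows that observations are needed. The third part is the adjacency-faithfulness of Ramsey, Spirtes and Zhang [13], under which their conservative PC algorithm is correct when given exact independence information.

## 6 Conclusion

We determined the worst-case data complexity of the independencies implied by a program structure. The problem is $\mathsf{C_=P}$-complete for two positive clauses with strictly positive distributions. In particular, neither Meek's theorem nor the efficient characterization of implied independencies carries over from Bayesian networks to lifted programs. For positive, leaky structures, marginal independencies and adjacencies still behave as the ground graph predicts.

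Our cancellation uses recursion, five causes, and atoms with different numbers of leaks. We do not know how far these features can be reduced. In particular, it remains open whether d-separation is complete for all structures that are at once positive, leaky and non-recursive.

## Appendix

### The cancellation

Set

$$\sigma:=\lambda(1-r^3q),\quad \alpha:=1-p\sigma,\quad \beta:=rp\sigma,\quad w:=r^3\alpha,$$
$$\varepsilon:=r\alpha\beta^2(1+\beta)=p^2w\sigma^2(1+\beta).$$

All these numbers are positive.

Let $\Pr'$ be the distribution of Program 1 conditioned on $T$, $Z_3$ and $Z_4$ being true. Once $T$ is true, each sensor depends only on the error terms in its own copy of $\mathsf S^\circ$. Conditioning on the sensors therefore changes the distribution only inside these two copies. They remain independent of each other and of all other error terms. In particular, under $\Pr'$ separate blocks are independent given $B$, and $A,B,M$ are mutually independent.

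**Lemma 1.** *Let $\mu:=\Pr'(M)$. For $b,m\in\{0,1\}$,*

$$1-p\Pr{}'(\mathsf Y\mid B=b)=q(1+pw)(1-b\varepsilon),\tag{1}$$
$$\Pr{}'(Z_1\mid B=b,M=m)=\lambda(1+\beta)(1+bm\beta^2),\tag{2}$$
$$(1+b\beta^2)(1-b\varepsilon)=1+b\mu\beta^2.\tag{3}$$

*Proof.* Call a pair true if both its atoms are. Directly from the table,

$$
\begin{aligned}
\Pr{}'(\mathsf S)&=\sigma, & \Pr{}'(\mathsf U)&=\lambda+rp\sigma\lambda=\lambda(1+\beta),\\
\Pr{}'(\mathsf V)&=1-w, & \Pr{}'(\mathsf W)&=1-w\bigl(1-p(1-w)\bigr)=(1-w)(1+pw).
\end{aligned}
$$

Given $T$, a sensor is true with probability $1-w$. If its pair is also true, this probability is $1-r^3q$. By Bayes' rule, $\Pr'(\mathsf S^\circ)=\sigma(1-r^3q)/(1-w)$. Hence

$$\Pr{}'(\mathsf U)\Pr{}'(\mathsf W)\Pr{}'(\mathsf S^\circ)=\sigma^2(1+\beta)(1+pw).$$

The three bodies of $\mathsf Y$ now give

$$\Pr{}'(\neg\mathsf Y\mid B=b)=qw\bigl(1-bp\sigma^2(1+\beta)(1+pw)\bigr).$$

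The left side of (1) equals $q+p\Pr'(\neg\mathsf Y\mid B=b)$, so (1) follows.

Next,

$$\Pr{}'(C\mid b,m)=\lambda+rp\,bm\,\sigma\lambda(1+\beta)=\lambda+bm\,\beta\lambda(1+\beta),$$

and $\Pr'(Z_1\mid b,m)=\lambda+\beta\Pr'(C\mid b,m)$. This gives (2).

Finally, $\Pr'(\neg M_1)=r\alpha$ and $\Pr'(\neg M_{i+1})=r\alpha+\beta\Pr'(\neg M_i)$. Therefore

$$1-\mu=r\alpha(1+\beta+\beta^2+\beta^3)=r\alpha(1+\beta)(1+\beta^2).$$

So $(1+\beta^2)\varepsilon=(1-\mu)\beta^2$, which is (3) for $b=1$. The case $b=0$ is trivial. $\square$

*Proof of Proposition 1.* Put

$$x:=1-p\Pr(X),\qquad x':=1-p\Pr(X'),\qquad \kappa_b:=rq(1+pw)(1-b\varepsilon).$$

By (1), $\Pr'(N\mid B=b)=1-\kappa_bx'$. Given $A=a$, $B=b$ and $M=m$, the three bodies of $Z_2$ are independent. Thus

$$
\begin{aligned}
\Pr{}'(Z_2\mid a,b,m)&=1-\kappa_bx\bigl(1-p\,am\,(1-\kappa_bx')\bigr)\\
&=1-\kappa_bx+am\,px\kappa_b(1-\kappa_bx').
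\end{aligned}
$$

Under the same conditioning, $Z_1$ and $Z_2$ are independent. We multiply by (2) and average over $m$. Up to positive factors depending on $a$ alone or on $b$ alone, $\Pr(A=a,B=b,\mathbf Z=\mathbf 1)$ equals

$$(1+b\mu\beta^2)(1-\kappa_bx)+a\mu px\,(1+b\beta^2)\kappa_b\,(1-\kappa_bx').$$

By (3), $(1+b\beta^2)\kappa_b=\kappa_0(1+b\mu\beta^2)$. Dividing by $1+b\mu\beta^2$ leaves the matrix

$$g_{ab}=1-\kappa_bx+a\,\mu px\kappa_0\,(1-\kappa_bx').$$

Its determinant is

$$\mu px\kappa_0\bigl[(1-\kappa_0x)(1-\kappa_1x')-(1-\kappa_1x)(1-\kappa_0x')\bigr]=\mu px\kappa_0(\kappa_0-\kappa_1)(x'-x).$$

Since $\kappa_0-\kappa_1=\kappa_0\varepsilon>0$, the number $D_{\mathbf 1}(A,B)$ is a positive multiple of $\Pr(X)-\Pr(X')$.

It remains to pass from $A$ to $A^*$. The error terms of $A'$ and $A^*$ are independent of $(A,B,\mathbf Z)$. Hence

$$\Pr(A^*\mid A=a,B=b,\mathbf Z=\mathbf 1)=\lambda+rp(\lambda+rpa),$$

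which yields $D_{\mathbf 1}(A^*,B)=(rp)^2D_{\mathbf 1}(A,B)$.

If $z\ne\mathbf 1$, then the body of $A'$ or the body of $A^*$ contains a false observation. On the event $\mathbf Z=z$, the variable $A^*$ is therefore a function of the error terms of $A'$ and $A^*$ alone. So $D_z(A^*,B)=0$. $\square$

*Proof of Theorem 2.* The blocks $\mathsf S,\mathsf S^\circ,\mathsf U,\mathsf V,\mathsf W,\mathsf Y$ have $2,3,4,3,6,16$ atoms respectively. Program 1 adds 13 named atoms, six copies of $\mathsf S$, one of $\mathsf U$ and two of $\mathsf Y$, which makes 61 atoms.

Let the two given nets consist only of $X$ and $X'$. If both are light, then $\Pr(X)=\Pr(X')$ for all parameters. If only $X$ is heavy, then $\Pr(X)=1-r^3\ne1-r=\Pr(X')$ for all parameters. The ground graph is the same in both cases, and Proposition 1 applies. $\square$

### Counting

For a 3-CNF $\varphi$ in the variables $x_1,\dots,x_m$, let $\operatorname{gap}(\varphi)$ be the number of models with $x_1$ true minus the number of models with $x_1$ false.

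Deciding $\operatorname{gap}(\varphi)=0$ is $\mathsf{C_=P}$-hard by the standard reduction. Express two $\#\mathsf P$ values as the numbers of satisfying inputs of circuits $C_f$ and $C_g$ on common inputs, and let $x_1$ be a new input. Encode $(x_1\wedge C_f)\vee(\neg x_1\wedge C_g)$ in 3-CNF with one new variable per gate. Every satisfying input extends to exactly one model.

For each variable $x_i$ introduce two **literal atoms** $x_i$ and $\bar x_i$. Form a list $(F_1,G_1),\dots,(F_n,G_n)$ of pairs of sets of literal atoms. It contains, in this order:

- the pair $(\{x_1\},\{\bar x_1\})$ once;
- for each $i>1$, the pair $(\{x_i\},\{\bar x_i\})$ twice;
- for each clause of $\varphi$, the pair $(\emptyset,G)$, where $G$ consists of the atoms for the complements of its literals.

Let $f_j$ and $g_j$ be the indicators that all atoms of $F_j$, respectively $G_j$, are true.

**Lemma 2.** *If the literal atoms are independent and true with probability $\lambda$, then*

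$$\mathbb E\prod_{j=1}^n(f_j-g_j)=(\lambda r)^m\operatorname{gap}(\varphi).$$

*Proof.* The product vanishes unless exactly one of $x_i,\bar x_i$ is true for each $i$. Every such outcome has probability $(\lambda r)^m$ and encodes a truth assignment. The factor of a clause is $1$ if the assignment satisfies it and $0$ otherwise. The other factors multiply to $1$ if $x_1$ is true and to $-1$ if it is false. $\square$

We extract this signed quantity from positive rules by means of two parallel wires that may cross, an idea reminiscent of the twists of Cai, Fürer and Immerman [4]. For $f,g,s,t\in\{0,1\}$, checking the four values of $(s,t)$ gives

$$q^{ft+gs}-q^{fs+gt}=p(f-g)(s-t).\tag{4}$$

*Proof of Theorem 3.* For hardness, build a net from the literal atoms and atoms $L_j,R_j$ for $1\le j\le n$, all of them light. The literal atoms have no bodies. The atom $L_1$ has the body $F_1$, and $R_1$ has the body $G_1$. For $j>1$ the rules are

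$$L_j\leftarrow F_j,L_{j-1}.\qquad L_j\leftarrow G_j,R_{j-1}.\qquad R_j\leftarrow F_j,R_{j-1}.\qquad R_j\leftarrow G_j,L_{j-1}.$$

Condition on the literal atoms. Then $\mathbb E[L_1-R_1]=rp(f_1-g_1)$, and by (4)

$$\mathbb E[L_j-R_j\mid L_{j-1},R_{j-1}]=rp(f_j-g_j)(L_{j-1}-R_{j-1}).$$

Iterating this and applying Lemma 2, we obtain

$$\Pr(L_n)-\Pr(R_n)=(rp)^n(\lambda r)^m\operatorname{gap}(\varphi).$$

Apply Program 1 to two disjoint copies of this net, with $X:=L_n$ in the first and $X':=R_n$ in the second. The database is computable in polynomial time. By Proposition 1, the statement $A^*\perp B\mid\mathbf Z$ holds for all parameters if $\operatorname{gap}(\varphi)=0$, and for none otherwise.

For membership, fix $\mathbf P$ with random clauses $RC_1,\dots,RC_k$ and parameters $\pi_1,\dots,\pi_k$. Checking the constraints and computing the ground clauses takes polynomial time.

For $j\in\mathbb N^k$, consider the ordered pairs of valuations of the error terms that together contain exactly $j_i$ true error terms of $RC_i$ for each $i$. Let $f(z,j)$ count the pairs that give $(A,B,\mathbf Z)$ the values $(1,1,z)$ and $(0,0,z)$. Let $g(z,j)$ count those that give the values $(1,0,z)$ and $(0,1,z)$. If $RC_i$ has $n_i$ groundings, then

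$$D_z(A,B)=\prod_i(1-\pi_i)^{2n_i}\sum_j\bigl(f(z,j)-g(z,j)\bigr)\prod_i\Bigl(\frac{\pi_i}{1-\pi_i}\Bigr)^{j_i}.$$

Thus the statement is implied if and only if $f=g$ everywhere. This is equivalent to

$$\sum_{z,j}\bigl(f(z,j)^2+g(z,j)^2\bigr)=2\sum_{z,j}f(z,j)g(z,j).$$

Each sum counts quadruples of valuations with a polynomial-time property. Both sides are therefore $\#\mathsf P$ functions. $\square$

*Proof of Corollary 1.* The value of a $\#\mathsf P$ function can be guessed and then verified by a $\mathsf{C_=P}$ query. So $\mathrm{Imp}(\mathbf H)\in\Sigma^p_k$ implies $\mathsf P^{\#\mathsf P}\subseteq\Sigma^p_{k+1}$. Toda's theorem $\mathsf{PH}\subseteq\mathsf P^{\#\mathsf P}$ [16] then collapses the hierarchy. An oracle or a calculus as described would place $\mathrm{Imp}(\mathbf H)$ in $\mathsf{NP}$. $\square$

*Proof of Corollary 2.* By Trakhtenbrot's theorem [17], the relational first-order sentences without a finite model are not recursively enumerable. Let $\psi$ be any sentence over new relation symbols, and let $d$ be a new unary external predicate. With one predicate per subformula, a stratified program defines $ok(X)$ to hold exactly if $d$ is nonempty and induces a model of $\psi$. Add this program to $\mathbf H$, and add $ok(X)$ to the condition of (RC2). The resulting structure is positive and leaky.

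If $\psi$ has no finite model, no ground graph has an edge, so d-separation is complete. Otherwise, take the disjoint union of a finite model, marked by $d$, and the first database of Theorem 2. Give every element of the model one contact. The statement of Theorem 2 is still implied and is still not a d-separation. $\square$

*Proof of Theorem 4.* Take the three clauses $\_::s(X)$, $\_::y(X)$ and $\_::b(X)$, together with

$$\_::y(X)\leftarrow s(Y_1),\dots,s(Y_5),\ e(X,Y_1,\dots,Y_5).$$
$$\_::b(X)\leftarrow y(Y),s(U_1),s(U_2),\neg s(V_1),\neg s(V_2),\ e'(X,Y,U_1,U_2,V_1,V_2).$$

In this proof, $\lambda=1-r$ is the probability of the leak for $s$, $1-r'$ is that of the leak for $y$, and $p=1-q$ is that of the first displayed clause.

Let the literal atoms and $L_j,R_j$ for $0\le j\le n$ be $s$-atoms. Give two $y$-atoms $Y_L$ and $Y_R$ the common body $\{L_0\}$ and, for $1\le j\le n$, the common bodies

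$$F_j\cup\{L_{j-1},L_j\},\quad F_j\cup\{R_{j-1},R_j\},\quad G_j\cup\{R_{j-1},L_j\},\quad G_j\cup\{L_{j-1},R_j\}.$$

In addition, $Y_L$ has the body $\{L_n\}$ and $Y_R$ has the body $\{R_n\}$. If $K$ is the number of true common bodies, then

$$\Pr(Y_L)-\Pr(Y_R)=r'p\;\mathbb E\bigl[q^K(L_n-R_n)\bigr].$$

Average over $(L_j,R_j)$ for $j=n,\dots,1$ in turn. By (4), step $j$ removes the bodies with index $j$ from $K$ and replaces $L_j-R_j$ by $-\lambda rp(f_j-g_j)(L_{j-1}-R_{j-1})$. Finally, $\mathbb E[q^{L_0}(L_0-R_0)]=-\lambda rp$. By Lemma 2, $\Pr(Y_L)-\Pr(Y_R)$ is a nonzero multiple of $\operatorname{gap}(\varphi)$.

Now take new $s$-atoms $A,T,T'$ and a $b$-atom $B$ with the ground clauses

$$B\leftarrow Y_L,A,T,\neg T'.\qquad B\leftarrow Y_R,T,\neg A,\neg T'.$$

Observe $T$ and $T'$. Unless $T$ is true and $T'$ is false, $B$ is determined by its leak. In the remaining case, changing $A$ changes the probability of $B$ by a nonzero multiple of $\Pr(Y_L)-\Pr(Y_R)$. Hence $A\perp B\mid\{T,T'\}$ is implied exactly if $\operatorname{gap}(\varphi)=0$. Membership follows from Theorem 3. $\square$

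### Positive, leaky structures

We identify a valuation of the error terms with its set of **false** error terms. A directed path $V_1\to\dots\to V_k$ with $k\ge1$ is **tight** if the ground graph has no edge $V_i\to V_j$ with $j>i+1$. Its **cut** consists of the error terms of all ground clauses whose effect lies on the path and whose causes all lie off it. In particular, the cut contains the error terms of all leaks of $V_1,\dots,V_k$.

**Lemma 3.** *Let $\Gamma$ be the cut of a tight path in a positive, leaky structure. Under $\Gamma$, exactly the variables on the path are false. Under any proper subset of $\Gamma$, the variable $V_k$ and all variables off the path are true.*

*Proof.* Variables off the path are true by their leaks. A ground clause with effect $V_i$ either has its error term in $\Gamma$ or has $V_{i-1}$ as its only cause on the path. The first claim follows by induction on $i$.

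Under a proper subset, some clause of the cut fires and makes some $V_i$ true. The clauses inducing $V_i\to V_{i+1}\to\dots\to V_k$ then fire in turn. $\square$

*Proof of Theorem 5.* **Part 1.** We use the factorization argument of Garrabrant [8]. Miklau and Suciu [12] give a related argument for marginal independence.

Suppose that $A$ and $B$ are d-connected given $\mathbf Z$, but $D_{\mathbf 1}(A,B)$ is the zero polynomial. It suffices to derive a contradiction. Let $\Omega_{ab}$ be the set of valuations that yield $(a,b,\mathbf 1)$, and put

$$\Phi_{ab}:=\sum_{\Gamma\in\Omega_{ab}}\prod_{u\in\Gamma}t_u,$$

where $t_u$ stands for the odds that $u$ is false. These polynomials are nonzero and multilinear, and $\Phi_{11}\Phi_{00}=\Phi_{10}\Phi_{01}$.

Unique factorization gives polynomials with $\Phi_{ab}=\Psi_a\Theta_b$. By multilinearity, no indeterminate occurs both in some $\Psi_a$ and in some $\Theta_b$. Call $u$ **left** if $t_u$ occurs in $\Psi_0$ or $\Psi_1$, and **right** otherwise. Then $\Gamma\in\Omega_{ab}$ if and only if the left part of $\Gamma$ indexes a monomial of $\Psi_a$ and its right part indexes a monomial of $\Theta_b$.

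Consequently, for $V\in\mathbf Z\cup\{A,B\}$, the event "$\mathbf Z=\mathbf 1$ and $V$ is true" is the product of a left and a right condition. If it holds for the left part and for the right part of $\Gamma$, it therefore holds for $\Gamma$.

Call a tight path **good** if it ends in $\mathbf Z\cup\{A,B\}$ and no earlier node lies in $\mathbf Z$. By Lemma 3, its cut violates one of these events, while no proper subset does. So the cut of a good path is entirely left or entirely right.

Every ancestor of $\mathbf Z\cup\{A,B\}$ starts a good path, namely a shortest directed path to that set. All its leaks thus lie on one side, which we call its side.

Let $U\to V_1$ be an edge between such ancestors with $U\notin\mathbf Z$. Choose a good path $V_1\to\dots\to V_k$ and the largest $i$ with $U\to V_i$. Then $U\to V_i\to\dots\to V_k$ is good as well. Hence $U$, $V_k$ and $V_1$ have the same side. Every edge of a d-connecting path is of this kind, so $A$ and $B$ have the same side.

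However, the cut of the one-node path $A$ lies in $\Omega_{01}$, whereas $\emptyset\in\Omega_{11}$. If this cut were right, then $\Psi_0$ and $\Theta_1$ would both have a constant term. This would give $\emptyset\in\Omega_{01}$, which is impossible. So $A$ is left, and by symmetry $B$ is right. This is the desired contradiction.

**Part 2.** If $A$ and $B$ are d-connected given $\emptyset$, they have a common ancestor $V$. Let $u$ be the error term of a leak of $V$. Both $A$ and $B$ are increasing functions of the error terms. Apply Lemma 3 to shortest directed paths from $V$ to $A$ and to $B$. It shows that, for each of the two, switching $u$ changes its value under some valuation. So $\mathbb E[A\mid u]$ and $\mathbb E[B\mid u]$ are strictly increasing in $u$.

By Harris' inequality [10], increasing functions of independent Boolean variables have nonnegative covariance. Therefore

$$\operatorname{Cov}(A,B)=\mathbb E\operatorname{Cov}(A,B\mid u)+\operatorname{Cov}\bigl(\mathbb E[A\mid u],\mathbb E[B\mid u]\bigr)>0.$$

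**Part 3.** Let $A\to B$ be an edge. Fix the probabilities of the random clauses without causes, and give all other random clauses the probability $t$. At $t=0$ the ground variables $V$ are independent, with probabilities $\lambda_V\in(0,1)$.

Suppose that exactly $k$ non-leak ground clauses with effect $V$ have true causes. Then $V$ is false with probability $(1-\lambda_V)(1-t)^k$. So at $t=0$, the conditional probability of the value $v$ has logarithmic derivative $k(v/\lambda_V-1)$. It follows that

$$\frac{d}{dt}\Big|_{t=0}\log\Pr(A=a,B=b,\mathbf Z=\mathbf 1)=\sum_{V\leftarrow\mathbf C}\Bigl(\frac{e_V}{\lambda_V}-1\Bigr)\prod_{U\in\mathbf C}e_U .$$

The sum runs over the non-leak ground clauses, with effect $V$ and set of causes $\mathbf C$. Here $e_A=a$, $e_B=b$, $e_V=1$ for $V\in\mathbf Z$, and $e_V=\lambda_V$ otherwise.

In each summand the coefficient of $ab$ is nonnegative. It is positive for a clause inducing $A\to B$. The total coefficient of $ab$ is the derivative of $\log\bigl(P_{11}P_{00}/(P_{10}P_{01})\bigr)$ at $t=0$. Hence $D_{\mathbf 1}(A,B)$ is a nonzero polynomial in the shared parameters. Over all databases, edges and sets $\mathbf Z$, the zeros of these polynomials form a countable union of null sets. $\square$
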